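\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Twisted Toeplitz matrices with structured noise]{A short proof of the eigenvalue law for tridiagonal twisted Toeplitz matrices with subexponentially small structured noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{twisted Toeplitz matrices, tridiagonal matrices, random perturbations, ratio asymptotics}
\subjclass[2020]{Primary 15B52; Secondary 15B05, 47B36}

\begin{abstract}
Let $T_n(a)$ be a tridiagonal twisted Toeplitz matrix with continuous complex coefficients, and let $X_n$ be tridiagonal with i.i.d.\ entries of mean $0$ and finite variance. Giandinoto and Shapiro stated that the eigenvalue distribution of $T_n(a)+\sigma_nX_n$ tends to an average of arcsine laws whenever $\sigma_n\to0$. We give a short proof of this convergence, in probability, when the variance is positive and $\sigma_n^{1/n}\to1$. These two conditions are missing from the original statement, which is false without them: one explicit symbol violates the conclusion as soon as either fails. Neither is needed if the support of the averaged law has zero area.
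\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $b,c,d:[0,1]\to\C$ be continuous, and put $a(x,w)=d(x)w^{-1}+b(x)+c(x)w$. The \emph{twisted Toeplitz matrix} with \emph{symbol} $a$ is the tridiagonal $n\times n$ matrix $T_n(a)$ with entries
\[
(T_n(a))_{j,j}=b(j/n),\qquad (T_n(a))_{j,j+1}=d(j/n),\qquad (T_n(a))_{j+1,j}=c(j/n).
\]
Write $p=cd$, and let $\alpha_x$ be the law of $b(x)+2\sqrt{p(x)}\cos t$ for $t$ uniform on $[0,\pi]$. This is the arcsine measure on the segment
\[
I_x=\bigl[b(x)-2\sqrt{p(x)},\ b(x)+2\sqrt{p(x)}\bigr],
\]
or a point mass if $p(x)=0$. The average of these measures and its support are
\[
\mu=\int_0^1\alpha_x\,dx,\qquad \Xi(a)=\bigcup_{x\in[0,1]}I_x .
\]

For Hermitian $T_n(a)$, the measure $\mu$ is the limiting eigenvalue distribution. This goes back to Kac, Murdock and Szeg\H{o} \cite{KMS}; see \cite{KVA} for a proof through ratio asymptotics. Non-normal matrices behave differently. In the solvable examples of \cite{BS1,BS2}, and for the class of discrete Schr\"odinger operators treated in \cite{Sh}, the limit lives on curves although $\Xi(a)$ is two-dimensional. Small random perturbations by full matrices lead to the push-forward of Lebesgue measure by the symbol, under the hypotheses of \cite{BPZ} or \cite{No}.

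Giandinoto and Shapiro \cite{GS} studied the \emph{structured perturbation}
\[
R_n(a)=T_n(a)+\sigma_nX_n .
\]
Here and throughout, $\sigma_n>0$, $\sigma_n\to0$, and $X_n$ is tridiagonal, its $3n-2$ entries being independent copies of a complex random variable $\zeta$ with $\E\zeta=0$ and $\E|\zeta|^2<\infty$. Let $\mu_n$ be the normalized eigenvalue-counting measure of $R_n(a)$. Their main result \cite[Theorem 1.1]{GS} asserts that $\mu_n\to\mu$ weakly, and their argument is formulated in probability.

That assertion places no lower bound on the noise, and in this generality it is false. We prove it under exactly the condition on the noise which makes it true for all symbols.

\begin{theorem}
\label{thm:main}
Let $b,c,d$ be continuous complex-valued functions on $[0,1]$. Assume at least one of the following:
\begin{enumerate}
\item[(A)] $\E|\zeta|^2>0$ and $\sigma_n^{1/n}\to1$;
\item[(B)] $\Xi(a)$ has zero area.
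\end{enumerate}
Then $\mu_n\to\mu$ weakly in probability. That is, $\int\varphi\,d\mu_n\to\int\varphi\,d\mu$ in probability for every bounded continuous $\varphi$.
\end{theorem}

The law of $\zeta$ may be discrete, $c$ and $d$ may vanish, and $\sigma_n$ may decay arbitrarily slowly. A single symbol shows that (A) cannot be weakened.

\begin{theorem}
\label{thm:sharp}
Let $b(x)=1-2x$ and $c(x)=d(x)=\ii\sqrt{x(1-x)}$. If \textup{(A)} fails, for instance if $\sigma_n=2^{-n}$, then $\mu_n$ does not converge weakly to $\mu$ in probability.
\end{theorem}

\begin{remark}
The last step of the proof in \cite{GS} discards a set $\Sigma$ of spectral parameters as Lebesgue null. However, $\Sigma$ contains $\Xi(a)$, which is a solid square for the symbol in \cite[Figure 1]{GS}. That argument can therefore apply only in case (B), and we know of no earlier proof in case (A). The choice $\sigma_n=1/n$ made in that figure is allowed by (A). We do not treat the second model of \cite{GS}, in which the sampling points are random.
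\end{remark}

From \cite{GS} we take the idea of cutting the matrix into blocks with frozen coefficients, and of measuring each cut by ratios of minors. The simplification is to use a \emph{fixed} number of blocks. Only finitely many segments $I_x$ must then be avoided, and no growth rate of a determinant has to be computed. The blocks are handled by an inequality of Kahan \cite{Ka}; for related uses of Hilbert--Schmidt perturbations and symmetrization, see \cite{BSC,AT}. The cuts are handled by a random version of Poincar\'e's ratio theorem \cite{Po}, together with the replacement principle of Tao and Vu \cite{TV}. All three tools are proved below.

A noiseless counterpart of case (B), for piecewise analytic banded symbols, is \cite[Theorem 1.3(4)]{Sh}. The nilpotent matrix behind Theorem~\ref{thm:sharp} is known from angular momentum models \cite{GGKN}, and closely related examples appear in \cite[Theorem 1.3(5) and Section 1.3]{Sh}.

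Section~\ref{sec:prel} contains the three tools, and Section~\ref{sec:proofs} derives the theorems. Section~\ref{sec:band} comments on wider bands.

\section{Preliminary results}
\label{sec:prel}

We write $\|M\|$ for the Hilbert--Schmidt norm of a matrix $M$ and $\mu_M$ for its normalized eigenvalue-counting measure, and we abbreviate $\int\varphi\,d\nu$ to $\nu(\varphi)$. The first two lemmas are known. One will let us freeze a block, and the other will let us compare $R_n(a)$ with the direct sum of its blocks.

\begin{lemma}[Kahan \cite{Ka}]
\label{lem:kahan}
Let $A=\beta I+sH$, where $H$ is Hermitian and $\beta,s\in\C$, and let $M$ be any matrix of the same size. The eigenvalues can be ordered so that
\[
\sum_j|\lambda_j(M)-\lambda_j(A)|^2\le2\|M-A\|^2 .
\]
\end{lemma}

\begin{proof}
Work in an orthonormal basis in which $M$ is upper triangular, with diagonal part $\Lambda$. Since $|A_{ij}|=|A_{ji}|$,
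\[
\|\Lambda-A\|^2=\sum_j|M_{jj}-A_{jj}|^2+2\sum_{i>j}|M_{ij}-A_{ij}|^2\le2\|M-A\|^2 .
\]
Both $\Lambda$ and $A$ are normal, so the Hoffman--Wielandt inequality \cite{HW} gives an ordering with $\sum_j|\lambda_j(\Lambda)-\lambda_j(A)|^2\le\|\Lambda-A\|^2$.
\end{proof}

\begin{lemma}[{cf.\ \cite[Theorem 2.1]{TV}}]
\label{lem:replace}
Let $A_n,B_n$ be random $n\times n$ matrices with $\E\|A_n\|^2+\E\|B_n\|^2=O(n)$. Suppose that, for a.e.\ $z\in\C$,
\[
f_n(z):=\frac1n\log\left|\frac{\det(z-A_n)}{\det(z-B_n)}\right|\longrightarrow0\quad\text{in probability.}
\]
Then $\E|\mu_{A_n}(\varphi)-\mu_{B_n}(\varphi)|\to0$ for every $\varphi\in C_c^\infty(\C)$.
\end{lemma}

\begin{proof}
The difference equals $\frac1{2\pi}\int_Sf_n\,\Delta\varphi\,d^2z$, where $S$ is a disc containing the support of $\varphi$. We have $\int_S\log^2|z-\lambda|\,d^2z\le C(1+|\lambda|^2)$ for all $\lambda$, and $\sum_j|\lambda_j(M)|^2\le\|M\|^2$ for all $M$. Hence $f_n$ is bounded in $L^2$ of the finite measure $\prob\otimes d^2z|_S$. It tends to $0$ in that measure, and therefore in $L^1$.
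\end{proof}

We now turn to the minors of $R_n=R_n(a)$. Set
\[
b_j=(R_n)_{j,j},\qquad p_j=(R_n)_{j,j+1}(R_n)_{j+1,j}.
\]
Since the entries of $X_n$ are independent and have finite variance,
\begin{equation}
\label{eq:moment}
\E|b_j-b(j/n)|^2=O(\sigma_n^2),\qquad \E|p_j-p(j/n)|^2=O(\sigma_n^2),
\end{equation}
uniformly in $j$. Let $D[u,v]$ be the principal minor of $z-R_n$ on the indices $u,\dots,v$, an empty minor being $1$. A permutation contributing to $D[u,v]$ either preserves $\{u,\dots,k\}$ or exchanges $k$ and $k+1$. Thus, for $u\le k<v$,
\begin{equation}
\label{eq:cut}
D[u,v]=D[u,k]\,D[k+1,v]-p_k\,D[u,k-1]\,D[k+2,v].
\end{equation}
In particular, the minors depend only on $z$ and the numbers $b_j,p_j$.

If the roots of $t^2-(z-b(x))t+p(x)$ have equal moduli, they are $\sqrt{p(x)}\,e^{\pm\ii\tau}$ with $\tau$ real, and then $z\in I_x$. For $z\notin I_x$ we may therefore call them $\xi(x),\eta(x)$, with $|\xi(x)|>|\eta(x)|$.

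The next lemma is the only place where a lower bound on the noise is used. Its idea is that the recurrence for ratios of minors, run backwards, contracts away from $\xi$. A ratio can then miss $\xi$ only if an earlier entry of $X_n$ takes an almost prescribed value.

\begin{lemma}
\label{lem:ratio}
Assume \textup{(A)} or \textup{(B)}, and fix $x\in(0,1)$. Let $u,k,v\in\{1,\dots,n\}$ depend on $n$, with $k/n\to x$ and $\limsup u/n<x<\liminf v/n$. Then, for a.e.\ $z\in\C$,
\[
\frac{D[u,k]}{D[u,k-1]}\longrightarrow\xi(x),\qquad
\frac{D[k+1,v]}{D[k+2,v]}\longrightarrow\xi(x)\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We treat the first ratio; for the second, read the indices in the opposite order. By Fubini's theorem, for a.e.\ $z$ all the minors are almost surely nonzero. Fix such a $z\notin I_x$, and write $\xi=\xi(x)$, $\eta=\eta(x)$ and
\[
D_j=D[u,j],\qquad r_j=\frac{D_j}{D_{j-1}},\qquad y_j=\frac{r_j-\eta}{r_j-\xi}\in\C\cup\{\infty\}.
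\]
Then $r_j=\psi(y_j)$, where $\psi(y)=\xi+(\xi-\eta)/(y-1)$. So it suffices to show that $\prob(|y_k|\le K)\to0$ for each fixed $K\ge1$.

Put $\chi_j(t)=t^2-(z-b_j)t+p_{j-1}$. For $j>u$, \eqref{eq:cut} gives $D_j=(z-b_j)D_{j-1}-p_{j-1}D_{j-2}$, and hence
\[
p_{j-1}(D_{j-1}-tD_{j-2})=t(D_j-tD_{j-1})+\chi_j(t)D_{j-1}\qquad(t\in\C).
\]
Dividing the case $t=\eta$ by the case $t=\xi$, we obtain
\begin{equation}
\label{eq:back}
y_{j-1}=g_j(y_j),\qquad
g_j(y)=\frac{\eta y+\varepsilon_j(y-1)}{\xi+\varepsilon_j'(y-1)},\qquad
\varepsilon_j=\frac{\chi_j(\eta)}{\xi-\eta},\quad
\varepsilon_j'=\frac{\chi_j(\xi)}{\xi-\eta},
\end{equation}
whenever $y_j$ is finite and the denominator of $g_j(y_j)$ is nonzero.

\smallskip
\emph{Case} (A). Fix $\theta$ with $|\eta/\xi|<\theta<1$. Call $j$ \emph{good} if $|g_j(0)|\le(1-\theta)/3$ and if, on the disc $|y|\le K$, the denominator of $g_j$ has no zero and $|g_j'|\le\theta$. For good $j$, the map $g_j$ sends each of the discs $|y|\le K$ and $|y|\le1/3$ into itself. If $(b_j,p_{j-1})=(b(x),p(x))$, then $\varepsilon_j=\varepsilon_j'=0$ and $g_j(y)=\eta y/\xi$. Hence $j$ is good whenever $(b_j,p_{j-1})$ lies in a certain fixed neighbourhood of $(b(x),p(x))$.

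Let
\[
L=\lceil2\log\sigma_n/\log\theta\rceil,\qquad h=k-L .
\]
Then $\theta^L\le\sigma_n^2$ and $L\sigma_n^2\to0$, while (A) gives $L=o(n)$. By continuity of $b$ and $p$, \eqref{eq:moment} and Chebyshev's inequality, the indices $h,\dots,k$ are all good with probability $1-O(L\sigma_n^2)=1-o(1)$.

Put $\tilde y=g_{h+1}\circ\dots\circ g_k(0)$ if $h+1,\dots,k$ are good, and $\tilde y=0$ otherwise, so that $|\tilde y|\le1/3$. Suppose that $h,\dots,k$ are good and $|y_k|\le K$. By \eqref{eq:back}, we have $|y_j|\le K$ for $h-1\le j\le k$, and $|y_h-\tilde y|\le K\theta^L\le K\sigma_n^2$. Since $\psi$ is Lipschitz on $|y|\le1/2$, it follows for large $n$ that
\begin{equation}
\label{eq:forced}
|y_{h-1}|\le K\qquad\text{and}\qquad|r_h-\psi(\tilde y)|\le C\sigma_n^2,
\end{equation}
where $C$ is deterministic and independent of $n$.

Now condition on all entries of $X_n$ except $(X_n)_{h,h}$. This fixes $y_{h-1}$, $r_{h-1}$, $p_{h-1}$ and $\tilde y$. As
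\[
r_h=z-b(h/n)-p_{h-1}/r_{h-1}-\sigma_n(X_n)_{h,h},
\]
the second inequality in \eqref{eq:forced} confines $(X_n)_{h,h}$ to a given disc of radius $C\sigma_n$. Being nonconstant, $\zeta$ falls with positive probability in each of two disjoint closed discs, and any sufficiently small disc misses one of them. So there is $q<1$, depending only on the law of $\zeta$, such that
\[
\prob(|y_k|\le K)\le q\,\prob(|y_{h-1}|\le K)+o(1).
\]
Since $(h-1)/n\to x$, the same estimate applies with $h-1$ in place of $k$. Applying it $N$ times gives $\limsup_n\prob(|y_k|\le K)\le q^N$ for every fixed $N$, as required.

\smallskip
\emph{Case} (B). We may take $z\notin\Xi(a)$. We may also assume that $\zeta=0$ or $\sigma_n\le1/n$: for nonconstant $\zeta$ it is enough to treat the sequences $\max(\sigma_n,1/n)$ and $\min(\sigma_n,1/n)$, and the first falls under (A). Then \eqref{eq:moment} shows that $\max_j|b_j-b(j/n)|$ and $\max_j|p_j-p(j/n)|$ tend to $0$ in probability.

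The roots are now continuous on all of $[0,1]$, and $\theta:=\max_{[0,1]}|\eta/\xi|<1$. Redefine $y_j$ using the roots at $j/n$; it still suffices to show that $\prob(|y_k|\le K)\to0$. Apply \eqref{eq:back} with the roots at $j/n$. Passing to the roots at $(j-1)/n$ changes a bounded value of $y_{j-1}$ by $o(1)$. Hence
\[
|y_{j-1}|\le\theta|y_j|+o(1)\qquad\text{whenever }|y_j|\le K,
\]
where the maximum of the errors over $j$ tends to $0$ in probability. With probability $1-o(1)$, the inequality $|y_k|\le K$ thus forces $|y_u|\le K\theta^{k-u}+o(1)<1$. But $r_u=z-b_u=\xi(u/n)+\eta(u/n)+o(1)$, so $|y_u|>1$ with probability $1-o(1)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:sharp}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu_n$ and $\mu$ are probability measures, it is enough to consider $\varphi\in C_c^\infty(\C)$. Fix $m\ge2$, and put $x_i=i/m$ and $k_i=\lfloor nx_i\rfloor$ for $0\le i\le m$. Let $B_n$ be the block diagonal part of $R_n$ whose $i$-th block occupies the indices $k_{i-1}+1,\dots,k_i$.

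\smallskip
\emph{Cutting.} By \eqref{eq:cut} and Lemma~\ref{lem:ratio}, for a.e.\ $z$ and $1\le i<m$,
\[
\frac{D[1,k_{i+1}]}{D[1,k_i]\,D[k_i+1,k_{i+1}]}\longrightarrow
1-\frac{p(x_i)}{\xi(x_i)^2}=1-\frac{\eta(x_i)}{\xi(x_i)}\ne0
\]
in probability. The product of the left-hand sides is $\det(z-R_n)/\det(z-B_n)$, which therefore has a finite nonzero limit in probability. Also $\E\|B_n\|^2\le\E\|R_n\|^2=O(n)$. Lemma~\ref{lem:replace} gives
\begin{equation}
\label{eq:step1}
\E|\mu_n(\varphi)-\mu_{B_n}(\varphi)|\longrightarrow0 .
\end{equation}

\smallskip
\emph{Freezing.} The $i$-th block of $B_n$ has the same characteristic polynomial as the symmetric tridiagonal matrix $M_i$ with diagonal entries $b_j$ and off-diagonal entries $\sqrt{p_j}$. Fix a square root $s_i$ of $p(x_i)$, and choose for $\sqrt{p_j}$ a root nearest to $s_i$. Then
\begin{equation}
\label{eq:sqrt}
|\sqrt{p_j}-s_i|^2\le|\sqrt{p_j}-s_i|\,|\sqrt{p_j}+s_i|=|p_j-p(x_i)|.
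\end{equation}
We compare $M_i$ with $A_i=b(x_i)I+s_iH$, where $H$ has size $\ell=k_i-k_{i-1}$, with ones on the two off-diagonals and zeros elsewhere. Put $F_n=A_1\oplus\dots\oplus A_m$ and
\[
\omega_m=\max_{|x-x'|\le1/m}\bigl(|b(x)-b(x')|^2+2|p(x)-p(x')|\bigr).
\]
Lemma~\ref{lem:kahan} and the Cauchy--Schwarz inequality, followed by \eqref{eq:sqrt} and \eqref{eq:moment}, yield
\begin{equation}
\label{eq:step2}
\E|\mu_{B_n}(\varphi)-\mu_{F_n}(\varphi)|^2
\le\frac{2\Lip(\varphi)^2}{n}\sum_{i=1}^m\E\|M_i-A_i\|^2
\le2\Lip(\varphi)^2\omega_m+o(1).
\end{equation}

The eigenvalues of $H$ are $2\cos\frac{\pi j}{\ell+1}$ for $1\le j\le\ell$, so $\mu_{F_n}\to\frac1m\sum_{i=1}^m\alpha_{x_i}$ weakly. Together with \eqref{eq:step1} and \eqref{eq:step2}, this shows that
\[
\limsup_{n\to\infty}\E\Bigl|\mu_n(\varphi)-\frac1m\sum_{i=1}^m\alpha_{x_i}(\varphi)\Bigr|\le\Lip(\varphi)\sqrt{2\omega_m}.
\]
Now let $m\to\infty$. Then $\omega_m\to0$, and the Riemann sums of the continuous function $x\mapsto\alpha_x(\varphi)$ tend to $\mu(\varphi)$. Hence $\E|\mu_n(\varphi)-\mu(\varphi)|\to0$.
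\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $N_n=T_n(a)+\frac1nI$. The matrix $nN_n$ has diagonal entries $n+1-2j$ and off-diagonal entries $\ii\sqrt{j(n-j)}$. It therefore represents the operator
\[
s\partial_s-t\partial_t+\ii(s\partial_t+t\partial_s)=(s+\ii t)(\partial_s+\ii\partial_t)
\]
on homogeneous polynomials of degree $n-1$ in $s,t$, in the basis
\[
\frac{s^{n-j}t^{j-1}}{\sqrt{(n-j)!\,(j-1)!}},\qquad1\le j\le n.
\]
This basis is orthonormal for the standard Gaussian measure on $\C^2$. The unitary substitution $s'=(s+\ii t)/\sqrt2$, $t'=(s-\ii t)/\sqrt2$ preserves that measure and turns the operator into $2s'\partial_{t'}$. So $N_n$ is unitarily equivalent to a weighted shift with weights $2\sqrt{j(n-j)}/n\le1$. Thus $N_n^n=0$ and $\|N_n\|_{\mathrm{op}}\le1$, and for $0<\rho<1$ the finite Neumann series gives
\[
\|(z-N_n)^{-1}\|_{\mathrm{op}}\le n\rho^{-n}\qquad(|z|\ge\rho).
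\]

If (A) fails, then $\zeta=0$ or $\liminf\sigma_n^{1/n}<1$. Since $\E\|X_n\|^2=O(n)$, in either case there is $\rho\in(0,1)$ such that $n\rho^{-n}\sigma_n\|X_n\|\to0$ in probability along a subsequence. Along it, with probability $1-o(1)$, the matrix $z-N_n-\sigma_nX_n$ is invertible for all $|z|\ge\rho$, and so every eigenvalue of $R_n(a)$ has real part less than $\rho$.

On the other hand, $I_x$ lies on the line $\operatorname{Re}z=1-2x$, so under $\mu$ the real part is uniform on $[-1,1]$. The open half-plane $\operatorname{Re}z>\rho$ thus has positive $\mu$-measure, which rules out convergence.
\end{proof}

\section{The banded case}
\label{sec:band}

Conjecture 4.1 of \cite{GS} proposes the same law for banded symbols, with $\alpha_x$ replaced by the limiting eigenvalue distribution of the Toeplitz matrices with symbol $a(x,\cdot)$. It includes the tridiagonal case, so by Theorem~\ref{thm:sharp} it also requires hypothesis (A). We do not prove the amended conjecture. Our argument uses tridiagonality twice: the minors satisfy a three-term recurrence, and each frozen block has the characteristic polynomial of a nearby-comparable model $\beta I+sH$ with $H$ Hermitian, obtained by symmetrization. Wider bands would need a substitute for both facts.

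\end{document}
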